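# Machine-Learned Trust with Duplicate Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the conflict between trust and machine-learned beliefs is due to players having only two actions? In Spiegler's (2025) overlapping-generations trust game, beliefs come from a partition that costs $c$ per cell, and for generic payoffs cooperation vanishes as the number $n$ of payoff states grows. We show that one payoff-irrelevant copy of the trusting action overturns this conclusion. For every $c<1/4$ and arbitrary costs of trusting in $(0,1)$, the highest cooperation rate in strong ML equilibrium converges to $(1+\sqrt{1-4c})/2$. We also find the order of the largest $c$ that is compatible with trust in *every* state, when there are $k$ trusting and $l$ distrusting actions. Suppose the costs are generic and bounded away from $0$ and $1$, and the $i$-th highest is within $O(i/n)$ of the highest. Then this order is $n^{-1-2/l}$ if $k=1$, and $n^{-(k+1)/(2k)}$ if $k\ge2$. These results hold under both quadratic and Hellinger prediction error.

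## 1 Introduction

An algorithm that predicts behavior is trained on records of what people did. Such records often distinguish between acts with the same consequences: a buyer can pay by transfer or by check, and in either case he has paid. The algorithm has no reason to ignore these distinctions. If it also economizes on complexity, they affect which situations it treats as alike, and hence the incentives of its users.

Spiegler (2025) studies long-run trust among players whose beliefs come from a stylized machine-learning (ML) algorithm. The algorithm partitions contingencies so as to minimize prediction error plus a cost $c$ per cell. His central result is that for generic payoffs, a strong ML equilibrium can sustain cooperation in $m$ payoff states only if $2cm^3\le1$. Trust therefore disappears in rich environments.

His game has two actions. In a one-state example, he observes that duplicating actions relaxes the equilibrium conditions, because mixed actions have more space in which to differ. He leaves the general case open. One might expect a higher-dimensional version of his bound, with a milder exponent and the same message. We show that this expectation is right if only the distrusting action is duplicated, and wrong once the trusting action has a single copy.

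*Preview of model and results*

There are $n$ equally likely payoff states, $k$ equivalent ways to trust, and $l$ equivalent ways to distrust. Prediction error is quadratic or Hellinger. The following table summarizes our results on strong ML equilibrium.

| | Best overall cooperation rate, for fixed $c<1/4$ and $n\to\infty$ | Order of the largest $c$ that allows trust in every state |
|---|---|---|
| $k=1$ | $0$ | $n^{-1-2/l}$ |
| $k\ge2$ | $(1+\sqrt{1-4c})/2$ | $n^{-(k+1)/(2k)}$ |

The bottom-left entry holds for all costs of trusting in $(0,1)$. The other entries assume generic costs, and the right column also assumes a regularity condition on their range and spacing (Definition 3). Each entry in that column consists of an upper bound and a construction that matches it up to a constant factor.

The bottom row comes from a mechanism that needs two ways to trust. After a defection, players keep cooperating, but switch to an unusual copy of the cooperative action. The algorithm pools this rare behavior with contingencies in which people really do defect. It therefore predicts a punishment that nobody in that state intends to carry out. Trust becomes strictly better than distrust, so one pair of cells can serve any number of states.

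The false threat must be backed by real defections somewhere. If some states can be given up, they supply these defections. If trust is required in every state, the defections must come from states in which players mix, and each such state needs its own precisely calibrated belief. Our main construction uses the fully cooperative states to keep these beliefs apart. In Spiegler's four-action game ($k=l=2$), the resulting threshold has order $n^{-3/4}$, compared with $n^{-3}$ for two actions.

*Related literature*

The closest work is Spiegler (2025). We follow the numbering of the revised version, whose Section 5.2 introduces duplicate actions. The game, the solution concept, the merging inequality in Lemma 1(a) and the forest argument in Lemma 2(a) are his. So is the idea that extra actions help separate beliefs, which Proposition 2 quantifies. Lemma 1(b) is a strict form of an observation of Jehiel and Weber (2024).

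The idea that coarse beliefs can create incentives to cooperate goes back to Jehiel (2005); see also Jehiel and Samuelson (2023). Here, the misleading classification must also be a global optimum of the learner's problem, given the data it generates. Spiegler and Waizmann (2026) replace the complexity penalty with cross-validation, but study static games. We know of no earlier bounds for the trust game with duplicate actions and many states.

The learner's objective is a weighted version of the penalized clustering objective of Kulis and Jordan (2012). Our upper bounds use a standard covering estimate from quantization theory (see Graf and Luschgy (2000)).

## 2 A Model

The action set $A$ is the disjoint union of a set $C$ of $k\ge1$ trusting actions and a set $D$ of $l\ge1$ distrusting actions. Fix $1\in C$ and $0\in D$. When $k\ge2$, fix a second trusting action $1^*$. Let $s=k+l-1$, and let $e_a$ be the unit vector of action $a$.

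A state $\theta$ is drawn once, uniformly from $\Theta=\{\theta_1>\dots>\theta_n\}\subset(0,1)$. Players move in sequence. Player $t$ sees $\theta$ and the previous action $h$, and earns
$$\mathbf 1\{a_{t+1}\in C\}-\theta\,\mathbf 1\{a_t\in C\}.$$

A strategy $\sigma$ assigns a mixture $\sigma(\theta,h)\in\Delta(A)$ to each *contingency* $(\theta,h)\in\Theta\times A$. In each state it defines a Markov chain on $A$. Let $p(\theta,\cdot)$ be $1/n$ times an invariant distribution of this chain. Our upper bounds hold for any choice of invariant distribution, and in our constructions it is unique. The *cooperation rate* in state $\theta$ is $n\sum_{h\in C}p(\theta,h)$. The *overall cooperation rate* $R$ is its average across states.

*Benchmark: Correct beliefs*

Suppose beliefs are correct and trust is strictly optimal in some state. Then players trust after every history, so defection goes unpunished, a contradiction. Thus cooperation requires indifference between trust and distrust, whatever $k$ and $l$ are.

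*Machine-learned beliefs*

We treat Spiegler's two error criteria together. Fix $q\in\{1,2\}$, and define
$$\phi(u)=\big(u(a)^{1/q}\big)_{a\in A},\qquad d(x,y)=\tfrac12\|x-y\|^2 .$$
The *point* of a contingency is $x(\theta,h)=\phi(\sigma(\theta,h))$.

Given a partition $\Pi$ of $\Theta\times A$, write $\pi(\theta,h)$ for the cell of $(\theta,h)$. The *center* $z_\pi$ of a positive-probability cell is the $p$-weighted average of its points. The cell's representative strategy is $\hat\sigma(a\mid\pi)=z_\pi(a)^q$. Its *level* is the predicted rate of trust,
$$b(\pi)=\sum_{a\in C}\hat\sigma(a\mid\pi).$$
The learner's objective is
$$V(\Pi)=c|\Pi|+\sum_{(\theta,h):\,p(\theta,h)>0}p(\theta,h)\,d\big(x(\theta,h),z_{\pi(\theta,h)}\big),$$
where $c>0$. We call the second term the *error*. The case $q=1$ is quadratic error, and with $k=l=1$ it is Spiegler's main model. The case $q=2$ is the Hellinger specification of his Section 5.2.

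**Definition 1 (ML-optimality).** A partition is *ML-optimal* if it minimizes $V$. It is *strongly ML-optimal* if, in addition, every contingency, including those of probability zero, belongs to a cell whose center is nearest to its point.

An ML-optimal partition has no cell of probability zero, since merging such a cell with another would save $c$.

**Definition 2 (ML equilibrium).** A pair $(\sigma,\Pi)$ is an *ML equilibrium* (MLEQ) if $\Pi$ is ML-optimal and, at every contingency $(\theta,h)$, each action in the support of $\sigma(\theta,h)$ maximizes $b(\pi(\theta,a))-\theta\,\mathbf 1\{a\in C\}$ over $a\in A$. It is *strong* (an SMLEQ) if $\Pi$ is strongly ML-optimal.

**Definition 3 (Generic and regular costs).** The set $\Theta$ is *generic* if no nontrivial combination of its elements with coefficients in $\{-1,0,1\}$ equals zero. For $L\ge2$, it is *$L$-regular* if $\Theta\subset[1/L,1-1/L]$ and
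$$\theta_1-\theta_i\le L(i-1)/n\quad\text{for every } i.$$

Equally spaced grids on a fixed closed subinterval of $(0,1)$ are regular, with $L$ independent of $n$. So are their sufficiently small perturbations. Independent uniform draws from a subinterval of $[1/L,1-1/L]$ are almost surely generic, and are $L$-regular with probability at least $1-1/L$. Indeed, their gaps are exchangeable with mean below $1/n$, so Doob's maximal inequality applies to the reverse martingale of average gaps.

*Necessary conditions*

**Lemma 1.** *Let $\Pi$ be ML-optimal.*

*(a) Any two cells satisfy*
$$\frac{p(\pi)p(\pi')}{p(\pi)+p(\pi')}\,d(z_\pi,z_{\pi'})\ge c .$$
*In particular, if $|\Pi|\ge2$, then $p(\pi)(1-p(\pi))\ge c$ for every cell.*

*(b) The point of a positive-probability contingency is strictly closer to its own center than to any other.*

*(c) For every finite nonempty $Z\subset\mathbb R^A$,*
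$$c|\Pi|\le c|Z|+\sum_{\theta,h}p(\theta,h)\min_{z\in Z}d(x(\theta,h),z).$$

The perceived return to trust in state $\theta$ is
$$G(\theta)=\max_{a\in C}b(\pi(\theta,a))-\max_{a\in D}b(\pi(\theta,a)).$$
In equilibrium, only trusting actions are played if $G(\theta)>\theta$, and only distrusting ones if $G(\theta)<\theta$. Call the state *indifferent* if $G(\theta)=\theta$.

**Lemma 2.** *Consider an MLEQ with $j$ indifferent states, and let $\underline\pi$ be a cell of lowest level.*

*(a) We have $j\le|\Pi|^2$. If $\Theta$ is generic, then $j\le|\Pi|-1$.*

*(b) If $R>0$, then $|\Pi|\ge2$, and every positive-probability contingency $(\theta,h)\in\underline\pi$ has $h\in D$.*

Proofs of the lemmas and propositions are in the Appendix.

*Discussion*

Spiegler defines the strong refinement for two actions. Definition 1 extends it using the learner's own measure of distance. Without the refinement, zero-probability contingencies could be classified arbitrarily, and false threats would be available even with two actions. All our constructions satisfy it.

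The Hellinger representative strategy can have total mass below one, and we use it as Spiegler defines it. Our constructions also work for $q=1$, where every belief is a probability vector.

Finally, the constructions are existence results, and the no-trust equilibrium is always available too. They rely on players being exactly indifferent among copies of an action. We do not claim robustness to payoff shocks that distinguish the copies.

## 3 An Example

Let $q=1$ and $c=0.09$, and let $n$ be a multiple of ten. With two actions and generic $\Theta$, the bound $2cm^3\le1$ allows cooperation in at most one state.

Now let $A=\{0,1,1^*\}$, and choose any set $T$ containing $90\%$ of the states. Consider the following strategy.

| | $h\in C$ | $h\in D$ |
|---|---|---|
| $\theta\in T$ | play $1$ | play $1^*$ |
| $\theta\notin T$ | play $0$ | play $0$ |

The learner observes action $1$ with probability $0.9$ and action $0$ with probability $0.1$. The partition into $T\times C$ and its complement has no error. Merging the two cells would create an error of $0.09$, so the partition is ML-optimal.

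The contingencies in $T\times D$ have probability zero. Their point $e_{1^*}$ is equally far from the two centers, so the partition is strongly ML-optimal. A player in $T$ expects his successor to trust if and only if he does so himself. He therefore strictly prefers to trust. We obtain an SMLEQ with $R=0.9$, however large $n$ is.

The tie in the classification of $T\times D$ is inessential. Section 5.1 shows that when $c<0.09$, small trembles make this partition uniquely optimal.

## 4 General Results

Our first result shows that the example is essentially the best possible. For $c\le1/4$, define
$$\bar R(c)=\frac{1+\sqrt{1-4c}}2 .$$

**Proposition 1.** *Let $\Theta$ be arbitrary.*

*(a) For all $k$ and $l$, an MLEQ with $R>0$ requires $c\le1/4$ and satisfies $R\le\bar R(c)$.*

*(b) Let $k\ge2$, and let $T\subset\Theta$ be such that $r=|T|/n$ satisfies $r(1-r)\ge c$. There is a pure-strategy SMLEQ with two cells, full cooperation in $T$, and no cooperation elsewhere. In particular, if $c<1/4$ and $n\ge(1-4c)^{-1/2}$, some SMLEQ has $R>\bar R(c)-1/n$.*

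Thus none of Spiegler's Propositions 2–4 survives the duplication of the trusting action. The number of cooperative states is unbounded for fixed $c<1/4$. Low costs of trusting are no obstacle. And more than half of the states can exhibit full cooperation. Part (a) adds that further copies cannot raise the limiting rate.

The next result measures what extra dimensions achieve when cooperation rests on indifference, as it does under correct beliefs.

**Proposition 2.** *(a) There is $\gamma=\gamma(k,l)$ such that for generic $\Theta$, an MLEQ with $j$ indifferent states satisfies $c\,j^{1+2/s}\le\gamma$. If $k=1$, then in an SMLEQ every state with a positive cooperation rate is indifferent.*

*(b) For every $L\ge2$ there is $\kappa=\kappa(k,l,L)>0$ such that if $\Theta\subset[1/L,1-1/L]$ and $c\,n^{1+2/s}\le\kappa$, some SMLEQ has correct beliefs and a positive cooperation rate in every state.*

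When $k=1$ we have $s=l$. For generic costs, the number of cooperative states is then bounded independently of $n$, so $R\to0$ for fixed $c$. Copies of the distrusting action change Spiegler's exponent and preserve his conclusion.

Proposition 1 gives up cooperation in some states. We now ask how large $c$ can be when no state is given up.

**Proposition 3.** *Let $k\ge2$. Suppose that $\Theta$ is generic or that $l\le k+1$. There is $\gamma=\gamma(k,l)$ such that an MLEQ with a positive cooperation rate in every state requires*
$$c\le\gamma\,n^{-(k+1)/(2k)} .$$

**Proposition 4.** *Let $k\ge2$, $L\ge2$ and $r\in(0,1)$. There are positive constants $\kappa$, $B$ and $n_0$, depending only on $k,L,r$, with the following property. If $\Theta$ is $L$-regular, $n\ge n_0$ and*
$$c\le\kappa\,n^{-(k+1)/(2k)},$$
*then there is an SMLEQ in which:*

*(i) the cooperation rate is at least $r$ in every state;*

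*(ii) it equals one in all but $\lceil Bcn\rceil$ states;*

*(iii) $R\ge1-4Lc$;*

*(iv) every contingency has a unique nearest center.*

Here is the intuition for the exponent. The lowest cell needs probability of about $c$, so about $J=cn$ states must supply it with real defections. These states also cooperate, so they are indifferent. Each therefore needs its own cell, whose level exceeds the lowest level by exactly that state's cost.

When $c>1/n$, a single state is too rare to justify a cell. We attach to each mixing state a large group of fully cooperative states, which identify themselves by a distinctive mixture over the copies of the trusting action. Their incentives are strict, so they can share a belief calibrated for another state. This yields $J$ cells, each with probability of order $1/J$, in a space of dimension $k-1$. They resist merging as long as $c$ is at most of order $J^{-1-2/(k-1)}$. Substituting $J=cn$ gives the exponent. The proof must also solve the indifference equations jointly, and rule out all competing partitions.

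**Corollary 1.** *Fix $k,l,L$. For generic $L$-regular $\Theta$ and large $n$, the supremum of the values of $c$ at which some SMLEQ has positive cooperation in every state is, up to constant factors, $n^{-1-2/l}$ if $k=1$ and $n^{-(k+1)/(2k)}$ if $k\ge2$.*

This follows from Propositions 2–4. For large $n$, one copy of the trusting action thus does more than any fixed number of copies of the distrusting action.

**Corollary 2.** *Fix $k\ge2$, $l$ and $L$. For $L$-regular $\Theta$, large $n$ and every $c\le1/8$, the infimum of $1-R$ over SMLEQ lies between $c$ and a constant multiple of $c$. The constant does not depend on $n$.*

To see this, note that $1-\bar R(c)=c/\bar R(c)\in[c,2c]$. Proposition 1(a) gives the lower bound. For the upper bound, use Proposition 4 with $r=1/2$ when $c\le\kappa/n$, and Proposition 1(b) when $1/n<c/\kappa$.

## 5 Two Variations

### 5.1 Trembles

Suppose each intended action is replaced, with probability $\eta$, by a uniform draw from $A$. The learner is trained on the resulting behavior, so every contingency has positive probability.

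**Proposition 5.** *In Proposition 1(b), suppose $r>1/2$ and $r(1-r)>c$. There is $\eta_0>0$, depending only on $k,l,r,c,\theta_1$, such that for every $\eta\in(0,\eta_0)$, the two-cell partition is the unique ML-optimal partition for the trembled strategy, and all intended actions remain best replies.*

The trembled versions of $1$, $1^*$ and $0$ are equally far apart. A learner who pools two of them does best to pool the two rarest, which are $1^*$ and $0$. It is the prevalence of ordinary cooperation that leads the learner to classify unusual cooperation with defection.

### 5.2 An Isolated Highest Cost

The spacing condition in Proposition 4 cannot simply be dropped.

**Proposition 6.** *Let $q=1$ and $k\ge2$. Suppose $\Theta$ is generic and $\theta_1-\theta_2\ge\varepsilon>0$. There is $\gamma=\gamma(k,l,\varepsilon)$ such that an MLEQ with a positive cooperation rate in every state requires $c\le\gamma\,n^{-2(k+1)/(3k+1)}$.*

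For $k=2$, this bound has order $n^{-6/7}$, which is below $n^{-3/4}$. The exceptional state forces the lowest level down. The other mixing states must then have levels well below one, and these require additional defections. We do not claim that this exponent is tight.

## 6 Conclusion

In the two-action trust game, cooperation requires indifference, and for generic costs each indifferent state requires an additional cell. Extra dimensions make cells easier to sustain, and Proposition 2 shows by how much. A second way of trusting has a larger effect, because it removes the need for indifference. The loss from the complexity penalty then stays proportional to $c$ as the number of states grows. Whether machine-learned beliefs permit trust can therefore depend on how actions are recorded in the training data, even when the recording has no bearing on payoffs.

## Appendix: Proofs

We use three elementary facts.

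**(F1)** Points and centers have nonnegative coordinates and norm at most one. Hence any two of them satisfy $d\le1$.

**(F2)** For all mixtures $u,u'$, we have $\|\phi(u)-\phi(u')\|\ge\frac12\|u-u'\|$.

**(F3)** If $A'\subset A$ has $i+1\ge2$ elements, then $\phi(\Delta(A'))$ lies in an $i$-dimensional simplex or unit sphere. By the usual volume bound, for every integer $N\ge1$ there is a set $Z$ of at most $N$ points such that $\min_{z\in Z}d(x,z)\le\gamma N^{-2/i}$ for all $x\in\phi(\Delta(A'))$.

Here and below, $\gamma$ denotes a constant that depends only on $k$ and $l$ and may change from line to line.

### Lemma 1

(a) By the variance decomposition, the left side of the inequality is the rise in error when the two cells are merged. Merging saves $c$. The second claim follows from (F1) and $p(\pi')\le1-p(\pi)$.

(b) Suppose a positive-probability contingency in $\pi$ has a point $x$ with $d(x,z_{\pi'})\le d(x,z_\pi)$ for some $\pi'\ne\pi$. Move it to $\pi'$. Neither the number of cells nor the error measured against the old centers rises. If $x=z_{\pi'}$, the error falls strictly, because $z_\pi\ne z_{\pi'}$ by (a). Otherwise, the center of the enlarged cell differs from $z_{\pi'}$, and updating it lowers the error strictly. Both cases contradict optimality.

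(c) Assign each contingency to a nearest member of $Z$. This creates at most $|Z|$ cells, and replacing the members of $Z$ with the cells' centers weakly lowers the error. Hence the right side is at least $V(\Pi)\ge c|\Pi|$. ∎

Part (b) implies that positive-probability contingencies with the same point share a cell.

### Lemma 2

(a) For each indifferent state $\theta$, draw an edge between two cells that attain the maxima defining $G(\theta)$. Their levels differ by $\theta$. The pair of cells therefore determines the state, so $j\le|\Pi|^2$. Summing level differences around a cycle would give a vanishing signed sum of distinct costs. For generic $\Theta$ the graph is thus a forest, and $j\le|\Pi|-1$.

(b) Let $p(\theta,h)>0$ with $h\in C$. By invariance, $h$ is played with positive probability in state $\theta$, so it is a best reply. Hence
$$b(\pi(\theta,h))\ge\theta+b(\pi(\theta,0))>b(\underline\pi).$$
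So this contingency lies outside $\underline\pi$. When $R>0$ such a contingency exists, and therefore $|\Pi|\ge2$. ∎

### Proposition 1

(a) Lemmas 1(a) and 2(b) give $p(\underline\pi)(1-p(\underline\pi))\ge c$. Hence $c\le1/4$ and $p(\underline\pi)\ge1-\bar R(c)$. Lemma 2(b) also gives $1-R\ge p(\underline\pi)$.

(b) Use the strategy of Section 3, with the partition into $T\times C$ and its complement. The positive-probability points are $e_1$ and $e_0$, with masses $r$ and $1-r$. The partition has $V=2c$. A single cell has $V=c+r(1-r)\ge2c$, and every other partition costs at least $2c$.

Every contingency outside $T\times D$ has its own center as its point. Those in $T\times D$ satisfy $d(e_{1^*},e_0)=d(e_{1^*},e_1)$. So the partition is strongly ML-optimal.

In a state in $T$, each trusting action yields $1-\theta$ and each distrusting action yields $0$. In other states, these payoffs are $-\theta$ and $0$. All prescribed actions are therefore best replies.

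Finally, $r(1-r)\ge c$ holds on the interval $[1-\bar R(c),\bar R(c)]$, which has length $\sqrt{1-4c}$. If this length is at least $1/n$, we may take $|T|=\lfloor n\bar R(c)\rfloor$. ∎

### Proposition 2

(a) Let $j\ge1$ and $N=\lceil j/2\rceil$. Lemmas 1(c) and 2(a), together with (F3), give
$$c(j+1)\le cN+\gamma N^{-2/s}.$$
Hence $c\,j^{1+2/s}\le\gamma$.

Now let $k=1$, and suppose $G(\theta)>\theta$ in an SMLEQ. All contingencies of state $\theta$ then have the point $e_1$, and $(\theta,1)$ has positive probability. By Lemma 1(b), $e_1$ has a unique nearest center. Strong optimality puts all these contingencies in one cell, so $G(\theta)=0$, a contradiction. A state with positive cooperation must therefore be indifferent.

(b) Let $\varepsilon=1/L$ and
$$Q=\{g\in\Delta(A):\ g(0)\ge1-\varepsilon/2,\ \ g(C)\ge\varepsilon/4\}.$$
This set has positive $s$-dimensional volume. For any $g_i\in Q$, the vector $g_i'=g_i+\theta_i(e_1-e_0)$ is a mixture at distance at least $\varepsilon$ from $g_i$.

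Let $\delta=\kappa_0n^{-1/s}$, where $\kappa_0\le\varepsilon$. Choose $g_1,\dots,g_n\in Q$ in turn, keeping $g_i$ and $g_i'$ at distance at least $\delta$ from all earlier mixtures. At each step, fewer than $4n$ balls of radius $\delta$ are excluded. For small $\kappa_0=\kappa_0(k,l,L)$, they cannot cover $Q$.

In state $\theta_i$, play $g_i'$ after $h\in C$ and $g_i$ after $h\in D$. The cooperation rate is $g_i(C)/(1-\theta_i)\in[\varepsilon/4,1/2]$. Use the $2n$ cells $\{\theta_i\}\times C$ and $\{\theta_i\}\times D$. Beliefs are correct, every state is indifferent, and every cell has probability at least $\varepsilon/(4n)$.

The error is zero, so only partitions with fewer cells could do better. By (F2), the open balls of radius $\delta/4$ around the $2n$ points are disjoint. A partition with $2n-m$ cells leaves at least $m$ of these balls without a center. Its error is at least $m\varepsilon\delta^2/(128n)$. This is at least $mc$ when $cn^{1+2/s}\le\varepsilon\kappa_0^2/128$. ∎

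### Proposition 3

Let $K=|\Pi|$, and let $j$ be the number of indifferent states. We may assume $cn\ge6$, since otherwise the claim is immediate.

**Step 1:** *There are at least $cn$ states $\theta$ for which some cell has level $b(\underline\pi)+\theta$. In particular, $K\ge cn$.*

By Lemmas 1(a) and 2(b), $p(\underline\pi)\ge c$. Each state has probability $1/n$, so at least $cn$ states have a positive-probability contingency $(\theta,h)$ in $\underline\pi$. In such a state, $h\in D$ is a best reply and yields $b(\underline\pi)$. Some $a\in C$ is also a best reply, because the cooperation rate is positive. Thus $b(\pi(\theta,a))=b(\underline\pi)+\theta$. □

**Step 2:** *At least one of the following inequalities holds:*
$$cK^{(k+1)/(k-1)}\le\gamma, \tag{1}$$
$$cnK^{1+2/s}\le\gamma j. \tag{2}$$

A state that is not indifferent has $G(\theta)>\theta$, so all its points lie in $\phi(\Delta(C))$. Let $N=\lfloor K/3\rfloor\ge K/6$. Apply (F3) to both $C$ and $A$, and use the union of the two sets in Lemma 1(c). This gives
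$$cK\le2cN+\gamma N^{-2/(k-1)}+\gamma\frac jn N^{-2/s}.$$
One of the last two terms must be at least $cK/6$. □

**Step 3:** *Completing the proof.*

If (1) holds, Step 1 gives $c^{2k/(k-1)}n^{(k+1)/(k-1)}\le\gamma$, which is the desired bound.

Suppose (2) holds. For generic $\Theta$ we have $j\le K$, so $c\le\gamma/n$, which is stronger than required. For arbitrary $\Theta$ we have $j\le\min\{K^2,n\}$. Since $s\ge2$,
$$j\le(K^2)^{1/2+1/s}\,n^{1/2-1/s}.$$
Then (2) yields $c\le\gamma n^{-1/2-1/s}$. If $l\le k+1$, then $s\le2k$, and the desired bound follows. ∎

### Proposition 4

Put $\varepsilon=1/L$, $I=[\varepsilon/2,1-\varepsilon]$ and $\lambda=(1+\varepsilon)/2$. Note that $1/2<\lambda<1$.

**Step 1:** *Choosing the mixtures and constants.*

Let $\tau>0$ be small, with $\tau\le1/(2k)$ and $2L\tau\le1-r$. In particular, $\tau\le\varepsilon/2$. Define
$$U=\{u\in\Delta(C):\ \tau\le u(a)\le2\tau\text{ for all }a\in C\setminus\{1\}\}.$$
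Let $\bar u$ be the uniform mixture on $C$. For $u\in U$ and $t\in[0,\tau]$, define
$$u^t=\begin{cases}u+t(e_0-\bar u)&\text{if }q=1,\\ (1-t)u+te_0&\text{if }q=2.\end{cases}$$
This is a mixture that distrusts with probability $t$.

Put $\chi=\tau$ if $q=1$, and $\chi=1/(2-\tau)$ if $q=2$. For $u,u'\in U$, the points $x=\phi(u)$, $x'=\phi(u')$ and $y=\phi(u^t)$ satisfy
$$d(y,x)\le\chi t,\qquad d(y,x')-d(y,x)\ge\tfrac12d(x,x'). \tag{3}$$
Indeed, if $q=1$, then $d(y,x)=t^2(1+1/k)/2$, and $y-x$ is orthogonal to $x-x'$. If $q=2$, then $d(y,x)=1-\sqrt{1-t}\le t/(2-t)$, and the difference in (3) equals $\sqrt{1-t}\,d(x,x')$.

Let $\zeta$ be the larger of $\tau$ and $\max_{u,t}\|\phi(u^t)-e_1\|$. Then $\zeta\to0$ as $\tau\to0$. Let $O$ be the closed ball of radius $4\zeta$ around $e_1$. For $\beta\in I$, define
$$g_\beta=\beta e_{1^*}+(1-\beta)e_0,\qquad v_\beta=\phi(g_\beta).$$
Fix $\tau$ small enough that, for all $\beta\in I$ and $z\in O$,
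$$d(e_{1^*},v_\beta)<d(e_{1^*},z),\qquad \chi<\lambda,\qquad \lambda+\chi<\frac{d(v_\beta,z)}\beta. \tag{4}$$
By compactness of $I$, it suffices to check these inequalities in the limit $\tau=0$, $z=e_1$, where $d(e_{1^*},z)=1$.

- If $q=1$, then $\chi=0$, $d(e_{1^*},v_\beta)=(1-\beta)^2<1$, and $d(v_\beta,e_1)=1-\beta+\beta^2\ge\beta$.
- If $q=2$, then $\chi=1/2$, $d(e_{1^*},v_\beta)=1-\sqrt\beta<1$, and $d(v_\beta,e_1)/\beta=1/\beta>1+\varepsilon/2=\lambda+\chi$.

Now set
$$B=\frac{128}\tau,\qquad J=\lceil Bcn\rceil,\qquad M=\Big\lfloor\frac n{8LBJ}\Big\rfloor,\qquad \delta=\frac\tau4J^{-1/(k-1)}.$$
The set $U$ is parametrized by a $(k-1)$-dimensional cube of side $\tau$. A grid in this cube, together with (F2), provides $u_0,\dots,u_J\in U$ whose points $x_i=\phi(u_i)$ are at distance at least $\delta$ from each other.

The bound on $c$ gives $J\le1+B\kappa n^{(k-1)/(2k)}$. By choosing $\kappa$ small and $n_0$ large, we can therefore make $J^{2k/(k-1)}/n$ smaller than any given positive constant. Choose them so that
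$$M\delta^2\ge54J. \tag{5}$$
In particular $M\ge1$, and $J+(J+1)M\le3JM\le n$. □

**Step 2:** *The strategy and the partition.*

Call $\theta_1,\dots,\theta_J$ the *mixing* states, and call the others *loyal*. Divide the loyal states into groups $T_0,\dots,T_J$, with $|T_i|=M$ for $i\ge1$ and $|T_0|\ge M$. Given $\beta\in I$ and $t_1,\dots,t_J\in[0,\tau]$, define the strategy as follows.

| | $h\in C$ | $h\in D$ |
|---|---|---|
| mixing state $\theta_i$ | $u_i^{t_i}$ | $g_\beta$ |
| loyal state in $T_i$ | $u_i$ | $1^*$ |

The partition $\Pi$ has $J+2$ cells:
$$\pi_0=T_0\times C,\qquad \pi_i=(T_i\cup\{\theta_i\})\times C\quad(1\le i\le J),\qquad \pi_D=\Theta\times D.$$

Loyal states cooperate fully. State $\theta_i$ has cooperation rate $\rho_i=\beta/(\beta+t_i)\ge1/2$. Define
$$F=\frac1n\sum_{i=1}^J\rho_it_i .$$
All probability is carried by the following points:

- the points $x_i$, each with mass at least $M/n$;
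- the points $y_i=\phi(u_i^{t_i})$, with masses $\rho_i/n$;
- the point $v_\beta$, with mass $\sum_i(1-\rho_i)/n=F/\beta$.

We have $b(\pi_0)=1$ and $b(\pi_D)=\beta$. For $i\ge1$, the center of $\pi_i$ is $(Mx_i+\rho_iy_i)/(M+\rho_i)$. Its level is $1-S(\beta,t_i)$, where, writing $\rho=\beta/(\beta+t)$,
$$S(\beta,t)=\begin{cases}\dfrac{\rho t}{M+\rho}&\text{if }q=1,\\[2mm] 2\xi-\xi^2,\quad\text{with }\xi=\dfrac{\rho t}{(M+\rho)(1+\sqrt{1-t})},&\text{if }q=2.\end{cases}$$
As $t$ rises, $\rho t$ rises and $\rho$ falls, and $\xi$ stays below one. So $S$ is continuous and strictly increasing in $t$. Since $1/2\le\rho\le1$ and $M\ge1$,
$$\frac t{8M}\le S(\beta,t)\le\frac{2t}M. \tag{6}$$
□

**Step 3:** *We can choose $\beta$ and positive $t_1,\dots,t_J$ so that*
$$b(\pi_i)-\beta=\theta_i\quad(1\le i\le J),\qquad \lambda F=c. \tag{7}$$

Let $\bar w=\tau/(16M)$. For $w\in[0,\bar w]$, put $\beta=1-\theta_1-w$, which lies in $I$. The first $J$ equations become
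$$S(\beta,t_i)=w+\theta_1-\theta_i .$$
Regularity gives $\theta_1-\theta_i\le LJ/n\le1/(8BM)\le\bar w$. The right side therefore lies in $[0,\tau/(8M)]$. By (6) and strict monotonicity, each equation has a unique solution $t_i(w)\in[0,\tau]$, which is continuous in $w$.

At $w=0$, (6) and regularity give $t_i\le8ML(J-1)/n\le8MLBc$. Hence $F\le8MLBJc/n\le c$.

At $w=\bar w$, (6) gives $t_i\ge\tau/32$. Hence $F\ge J\tau/(64n)\ge2c$.

Since $1/2<\lambda<1$, some $w\in(0,\bar w)$ satisfies $\lambda F=c$. Because $w>0$, all $t_i$ are positive. □

**Step 4:** *The partition $\Pi$ is ML-optimal.*

Measuring the error against $x_0,\dots,x_J,v_\beta$ instead of the true centers can only raise it. By (3), (4) and (7),
$$V(\Pi)\le(J+2)c+\chi F<(J+3)c. \tag{8}$$
Let $\Pi'$ be any ML-optimal partition. By (8), it has at most $J+2$ cells. We show that it agrees with $\Pi$ on all positive-probability contingencies.

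First, consider the $J+1$ disjoint open balls of radius $\delta/3$ around $x_0,\dots,x_J$. If one of them contains no center of $\Pi'$, the corresponding $x_i$ contributes an error of at least
$$\frac{M\delta^2}{18n}\ge\frac{3J}n\ge3c,$$
by (5). Each of the other $J$ balls accounts for at least $c$ in $V(\Pi')$, through either a center or such an error. This would give $V(\Pi')\ge(J+3)c$, contradicting (8). So each ball contains a center $z_i$. Since $\delta\le\zeta$, these centers are within $2\zeta$ of $e_1$, and hence lie in $O$.

Second, let $z_D$ be the center of the cell of $\Pi'$ that holds the mass at $v_\beta$. If $z_D\in O$, then (4) and (7) give
$$V(\Pi')\ge(J+1)c+\frac F\beta\,d(v_\beta,z_D)>(J+1)c+(\lambda+\chi)F=(J+2)c+\chi F,$$
again contradicting (8). Thus $z_D\notin O$, and the centers of $\Pi'$ are exactly $z_0,\dots,z_J,z_D$.

Third, every $x_i$ and $y_i$ is within $3\zeta$ of $z_0$, and at distance more than $3\zeta$ from $z_D$. By Lemma 1(b), none belongs to the cell of $z_D$. The nearest center to $x_i$ is $z_i$. Consequently, $z_i$ averages the mass at $x_i$ with some of the $y$-points, whose total mass is at most $J/n$. By (F1), $\|z_i-x_i\|\le\sqrt2J/M$. Using (F1) again, every $y$-point satisfies
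$$|d(y,z_i)-d(y,x_i)|\le\sqrt2\,\|z_i-x_i\|\le\frac{2J}M .$$
For $m\ne i$, (3) and (5) now imply
$$d(y_i,z_m)-d(y_i,z_i)\ge\frac{\delta^2}4-\frac{4J}M>0 .$$
So $y_i$ belongs to the cell of $z_i$. The two partitions agree on all positive-probability contingencies, and $V(\Pi)=V(\Pi')$. □

**Step 5:** *Completing the proof.*

Consider a contingency $(\theta,h)$ with $\theta$ loyal and $h\in D$. Its point is $e_{1^*}$. Its center is $v_\beta$, and all other centers lie in $O$. By (4), its own center is the unique nearest one. Every other contingency has the same point as a positive-probability contingency in its cell, so Lemma 1(b) gives the same conclusion. This proves strong optimality and (iv).

In each state, all trusting actions lead to one cell, and all distrusting actions lead to $\pi_D$. By (7), every action is a best reply in a mixing state. For a loyal state $\theta\in T_i$ with $i\ge1$, we have $G(\theta)=\theta_i>\theta$. For $\theta\in T_0$, we have $G(\theta)=1-\beta>\theta_1>\theta$. So all trusting actions are best replies in loyal states, and these are the only actions prescribed there. Hence $(\sigma,\Pi)$ is an SMLEQ.

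Finally, $\rho_i\ge1-\tau/\beta\ge1-2L\tau\ge r$, which gives (i). Property (ii) holds by construction. For (iii),
$$1-R=\frac F\beta=\frac c{\lambda\beta}\le4Lc .$$
∎

### Proposition 5

The trembled strategy has three points, corresponding to the intended actions $1$, $1^*$ and $0$. Their masses are
$$r(1-\nu),\qquad r\nu,\qquad 1-r,\qquad\text{where }\nu=\frac{\eta l}{k+l}.$$
By symmetry, $d$ takes a common positive value $d_\eta$ on all three pairs. Every contingency has positive probability. By Lemma 1(b), we therefore need only compare the five partitions of these three points.

Pooling two points with masses $\mu$ and $\mu'$ creates error $d_\eta\mu\mu'/(\mu+\mu')$, which is strictly increasing in each mass. For small $\eta$, the mass $r(1-\nu)$ is strictly the largest. The unique best two-cell partition thus pools the other two points. This is the partition of Proposition 1(b).

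As $\eta\to0$, its value tends to $2c$. The three-cell partition has value $3c$, and the one-cell value tends to $c+r(1-r)>2c$. So it is uniquely optimal for small $\eta$.

Its two levels tend to $1$ and $0$, so their difference eventually exceeds $\theta_1$. Trusting actions are then best replies in $T$. Outside $T$, all actions lead to the same cell, so distrusting actions are best replies. All these comparisons depend only on $k,l,r,c,\theta_1$ and $\eta$. ∎

### Proposition 6

We use the notation and Steps 1 and 2 from the proof of Proposition 3, and again assume $cn\ge6$. Since state $\theta_1$ has positive cooperation, $b(\underline\pi)\le1-\theta_1$. Step 1 then gives at least $cn-1\ge cn/2$ cells with level at most
$$1-\theta_1+\theta_2\le1-\varepsilon .$$
Each has probability at least $c$, by Lemma 1(a).

Because $q=1$, the sum $\sum_\pi p(\pi)(1-b(\pi))$ is the probability of a distrusting action. Such actions occur only in indifferent states, so this sum is at most $j/n$. By Lemma 2(a),
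$$K>j\ge\varepsilon(cn)^2/2 .$$
If (2) holds, then $c\le\gamma/n$, which is stronger than required. If (1) holds, substituting the bound on $K$ gives
$$c^{(3k+1)/(k-1)}\,n^{2(k+1)/(k-1)}\le\gamma\,\varepsilon^{-(k+1)/(k-1)},$$
which is the claim. ∎
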